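# A TOWER-TYPE LOWER BOUND FOR A SMOOTHING TRUST REGION METHOD FOR NONSMOOTH EQUATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang's smoothing trust region method for nonsmooth equations converges globally and quadratically under standard assumptions. We show that, in exact arithmetic, it has no elementary iteration bound. For every setting of its parameters and every $m\ge3$, we construct a strongly monotone piecewise linear system in $O(m)$ unknowns whose condition number is bounded independently of $m$. With the usual square root smoothing, the number of iterations needed to reduce the residual by the factor $\eta^m$ is at least a tower of $m$ exponentials, where $\eta\in(0,1)$ is a parameter of the method. This holds on an open set of starting points and for every admissible choice of the smoothing parameters. For rational problems of the same type and a natural choice of smoothing parameters, a tower of height $2m+O(1)$ with the input length on top is an upper bound. If the Jacobian consistency test is deleted, the count on these problems is at most exponential in $m$.

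## 1. Introduction

We study the cost of solving a system
$$F(x)=0,\tag{1.1}$$
in which $F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and may have kinks.

A smoothing method replaces $F$ by a differentiable map $f(\cdot,\varepsilon)$ and drives $\varepsilon$ to zero. Chen, Qi and Sun [5] obtained fast local convergence by requiring each new value of $\varepsilon$ to pass the Jacobian consistency test
$$\operatorname{dist}\big(f_x(x,\varepsilon),\partial_CF(x)\big)\le\gamma\|F(x)\|\tag{1.2}$$
at the current point; see also Kanzow and Pieper [11]. Yang [14] combined (1.2) with a trust region whose radius, as in [10], is raised to at least a fixed value $\Delta_{\min}$ after each accepted step. Under boundedness and nonsingularity assumptions, that method converges globally, and it does so quadratically at a strongly semismooth solution. The analysis does not say how many iterations precede the quadratic phase. One would expect a moderate bound, at least for well conditioned problems.

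Several examples of slow convergence are known in related settings. Yuan [15] showed that trust region methods for nonsmooth minimisation may be only linearly convergent. For smooth problems there are lower bounds that are polynomial in the reciprocal of the tolerance [3, 7, 16], and the bound becomes exponential when the model Hessians may grow linearly [8]. Deterministic nonsmooth nonconvex minimisation can need exponentially many oracle calls in the dimension [6, 12]. We know of no iteration bound, upper or lower, for the method of [14], and of no non-elementary lower bound for a Newton-type method on strongly monotone equations.

Let $T_m$ be the number of iterations that the method of [14] takes to reduce the residual by the factor $\eta^m$, and let $\exp_m$ denote the $m$-fold iterated exponential. We construct piecewise linear systems that satisfy all the hypotheses of the quadratic convergence theorem of [14] and have
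$$T_m\ge\exp_m(1).$$
The systems are easy: the iteration $x\leftarrow x-cF(x)$, with a suitable constant $c$, achieves the same reduction in $O(m)$ steps. The bound holds even if the smoothing parameters are chosen with knowledge of the whole future run. We also show that a tower is the right order of growth, and that on one fixed system the mean iteration count from a random starting point is infinite.

The proof rests on a feedback loop. While $\varepsilon$ is fixed, the iterates zigzag across one kink with steps of length about $\varepsilon$. These many short steps bring them exponentially close, in terms of $1/\varepsilon$, to a second kink, which they do not reach. Test (1.2) then forces the next $\varepsilon$ below the distance to that kink, and the process repeats.

Zigzagging across a kink is classical [13], and our main equation contains the model function on which Asl and Overton [1] analysed the gradient method. The new ingredients are the feedback through (1.2) and a way to control the zigzag for all parameter values. This control uses the reset to $\Delta_{\min}$, which confines the accepted radii to a single geometric sequence.

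We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Section 2 describes the class of systems and their smoothing. Section 3 recalls the algorithm and defines the example. The lower bound is proved in Section 4 and the upper bounds in Section 5. Section 6 discusses the scope of the results.

## 2. Preliminaries

The set $\partial_CF(x)$ consists of the matrices whose $i$th row is a Clarke subgradient at $x$ of the $i$th scalar component of $F$, for every $i$.

**DEFINITION 2.1** ([5]). A *smoothing* of $F$ is a map $f(x,\varepsilon)$, continuously differentiable in $x$ with Jacobian $f_x$, such that for some constant $\mu>0$,
$$\|f(x,\varepsilon)-F(x)\|\le\mu\varepsilon\qquad(x\in\mathbb R^n,\ \varepsilon>0).\tag{2.1}$$
It is *Jacobian consistent* if $\operatorname{dist}(f_x(x,\varepsilon),\partial_CF(x))\to0$ as $\varepsilon\downarrow0$, for each $x$.

**DEFINITION 2.2.** For $\kappa\ge1$, let $\mathcal P(\kappa)$ be the class of maps
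$$F(x)=v_0+Ax+\sum_{l\ge1}v_l\,|x_{i(l)}-a_l|\tag{2.2}$$
with finitely many terms that are $\kappa$-Lipschitz and satisfy
$$\langle F(x)-F(x'),x-x'\rangle\ge\|x-x'\|^2/\kappa\qquad\text{for all }x,x'.$$
The *square root smoothing* $f$ of $F$ replaces each $|\cdot|$ in (2.2) by $\phi_\varepsilon(t)=\sqrt{t^2+\varepsilon^2}$.

This is the Chen–Harker–Kanzow–Smale smoothing, and we use it throughout. As in [4], it is convolution in each variable with the even probability density $k_\varepsilon=\phi_\varepsilon''/2$. We have $\int|t|k_\varepsilon(t)\,dt=\varepsilon$ and $\int|k_\varepsilon'|=1/\varepsilon$. For $t>0$,
$$\frac{t}{t+\varepsilon}\le\phi_\varepsilon'(t)\le\min\Big\{1,\frac t\varepsilon\Big\},\qquad 1-\phi_\varepsilon'(t)\le\frac\varepsilon t.\tag{2.3}$$

**LEMMA 2.1.** *Let $F\in\mathcal P(\kappa)$ and $V=\sum_{l\ge1}\|v_l\|$. Let $\operatorname{gap}(x)$ be the least of $1$ and the nonzero numbers $|x_{i(l)}-a_l|$.*

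(i) *We have $\|f_x(x,\varepsilon)^{-1}\|\le\kappa$, and $f_x(\cdot,\varepsilon)$ is $(\kappa/\varepsilon)$-Lipschitz.*

(ii) *We have $\|f(x,\varepsilon)-F(x)\|\le V\varepsilon$ and $\operatorname{dist}(f_x(x,\varepsilon),\partial_CF(x))\le V\varepsilon/\operatorname{gap}(x)$. In particular, $f$ is a Jacobian consistent smoothing.*

**PROOF.** Convolution preserves strong monotonicity, which bounds the inverse. The $i$th column of $f_x$ depends only on $x_i$, and its derivative has norm at most $\kappa\int|k_\varepsilon'|$. This proves (i).

The first bound in (ii) follows from $0\le\phi_\varepsilon(t)-|t|\le\varepsilon$. With $\operatorname{sgn}0=0$, consider the matrix
$$A+\sum_l v_l\operatorname{sgn}(x_{i(l)}-a_l)\,e_{i(l)}^T.$$
It is the mean of the limiting Jacobians at $x$ from the directions $\pm(1,\dots,1)$, so it lies in $\partial_CF(x)$. Now apply (2.3). ∎

For the upper bound we need the following weak form of a theorem of Grigor'ev and Vorobjov [9]; see [2] for explicit estimates.

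**LEMMA 2.2.** *There is an absolute constant $C$ with the following property. Let $X\ge2$, and consider at most $X$ polynomial equations and weak inequalities in at most $X$ real unknowns, of degree at most $X$, with integer coefficients of at most $X$ bits. If they have a solution, then they have one of norm at most $\exp_2(X^C)$.*

## 3. Algorithm and example

The *parameters* of the method are
$$\alpha,\eta,c_3\in(0,1),\qquad 0<c_2<c_1<1<c_4,\qquad \gamma,\Delta_0,\Delta_{\min}>0.$$
They are arbitrary and fixed from now on.

**ALGORITHM 3.1** ([14]).

*Step 0.* Put $\beta_0=\|F(x^0)\|>0$, $M_0=(1+\alpha)\beta_0$, $\varepsilon_0=\alpha\beta_0^2/(2M_0\mu)$ and $k=0$.

*Step 1.* With $f^k=f(x^k,\varepsilon_k)$ and $J_k=f_x(x^k,\varepsilon_k)$, let $d_k$ minimise $\|f^k+J_kd\|$ subject to $\|d\|\le\Delta_k$. Compute
$$r_k=\frac{\|f^k\|^2-\|f(x^k+d_k,\varepsilon_k)\|^2}{\|f^k\|^2-\|f^k+J_kd_k\|^2}.$$

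*Step 2.* If $r_k\le c_2$, the step is *rejected*: $x^{k+1}=x^k$ and $\Delta_{k+1}=c_3\Delta_k$. Otherwise it is *accepted*: $x^{k+1}=x^k+d_k$, and $\Delta_{k+1}$ equals $\max\{\Delta_{\min},\Delta_k\}$ if $r_k\le c_1$ and $\max\{\Delta_{\min},c_4\Delta_k\}$ if $r_k>c_1$.

*Step 3.* Stop if $F(x^{k+1})=0$. Keep $\beta_{k+1}=\beta_k$ and $\varepsilon_{k+1}=\varepsilon_k$ unless
$$\|F(x^{k+1})\|\le\max\{\eta\beta_k,\ \alpha^{-1}\|F(x^{k+1})-f(x^{k+1},\varepsilon_k)\|\}.\tag{3.1}$$
If (3.1) holds, put $\beta_{k+1}=\|F(x^{k+1})\|$ and choose any $\varepsilon_{k+1}$ with
$$0<\varepsilon_{k+1}\le\min\{\alpha\beta_{k+1}^2/(2M_0\mu),\ \varepsilon_k/2\},\tag{3.2}$$
$$\operatorname{dist}\big(f_x(x^{k+1},\varepsilon_{k+1}),\partial_CF(x^{k+1})\big)\le\gamma\beta_{k+1}.\tag{3.3}$$
Increase $k$ by one and return to Step 1.

A *run* is any sequence generated in this way. Let $0=k_0<k_1<\cdots$ be the indices at which $\varepsilon_k$ takes a new value. *Stage $j$* consists of the iterations $k_j\le k<k_{j+1}$. We write $\hat\beta_j=\beta_{k_j}$, $\hat\varepsilon_j=\varepsilon_{k_j}$ and
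$$T_m=\min\{k:\|F(x^k)\|\le\eta^m\beta_0\}.$$

**REMARK 1.** Theorem 4.2 of [14] gives quadratic convergence under three conditions:

- the level set $\{x:\|F(x)\|\le M_0\}$ is bounded;
- $f_x(x,\varepsilon)$ is nonsingular on this set for every $\varepsilon>0$;
- at each accumulation point, $F$ is strongly semismooth and every matrix in $\partial_CF$ is nonsingular.

We first choose the slopes of the kink across which the iterates will zigzag. Put $R=1/c_3$. For $w>0$, $\nu\ge0$, $\theta\ge0$ and $\lambda>0$, define
$$G_\pm(\theta)=\frac w{\sqrt{1+\theta^2}}\pm\nu,\qquad S_\pm=\frac{G_\pm}{\sqrt{1+G_\pm^2}},$$
$$B(\theta,\lambda)=\frac{\sqrt{(\lambda-1)^2+\theta^2}-\sqrt{1+\theta^2}}\lambda+\frac1{\sqrt{1+\theta^2}},\qquad \Psi_\pm(\theta,\lambda)=\frac{wG_\pm}{1+G_\pm^2}\,B(\theta,\lambda).$$
These quantities describe a gradient step on the function $s+w\phi_\varepsilon(z)+\nu z$, with $\theta=\varepsilon/|z|$ and $\pm$ the sign of $z$. If the step replaces $z$ by $(1-\lambda)z$, its ratio of actual to predicted decrease is $1-\Psi_\pm$. By convexity, $B$ is nondecreasing in $\lambda$, and $0\le B\le2$.

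**LEMMA 3.1.** *There are rational $w,\nu>0$ and numbers $\chi,S_*\in(0,1)$ and $0<\theta_2<\theta_1<\theta_0<1$, with*
$$\theta_1=\theta_0/C_0^2,\qquad C_0=2(3R+1)/S_*,$$
*such that the following hold for all $\theta,\theta'\in[0,\theta_0]$ and all independent choices of signs.*

(i) *$S_\pm(\theta)>S_*/2$ and $\Psi_\pm(\theta,R+\tfrac12)<1-c_2<\Psi_\pm(\theta,R+2)$.*

(ii) *$\Psi_\pm(\theta,R+1+\chi)<1-c_2$ if $\theta\ge\theta_1$, and $\Psi_\pm(\theta,R+1-\chi)>1-c_2$ if $\theta\le\theta_2$.*

(iii) *$S_\pm(\theta')/S_\pm(\theta)<(R+1)/2$. This quotient is less than $1+\chi/(2R)$ if $\theta\le\max\{\theta',\theta_2\}$.*

(iv) *$S_+(\theta)>S_-(\theta')$ if $\theta,\theta'\le\theta_2$.*

**PROOF.** Let $a=(R-1)/(R+1)$, and define $w_*>0$ by $w_*^2(a+c_2)=1-c_2$. Put $S_*=w_*/\sqrt{1+w_*^2}$.

For $(w,\nu,\theta)=(w_*,0,0)$ and $\lambda\ge1$, we have $\Psi_\pm=2S_*^2(1-1/\lambda)$, which equals $1-c_2$ at $\lambda=R+1$. By continuity, (i) and the first part of (iii) hold for a small $\theta_0$ and all $(w,\nu)$ near $(w_*,0)$. This fixes $\theta_0$ and $\theta_1$.

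Keep $(w,\nu)=(w_*,0)$, let $\theta>0$, and put $\sigma=(1+\theta^2)^{-1/2}<1$. Since $B(\theta,R+1)\le a+\sigma$,
$$\Psi_\pm(\theta,R+1)\le\frac{w_*^2\sigma(a+\sigma)}{1+w_*^2\sigma^2}<1-c_2.$$
The last inequality is equivalent to $w_*^2(a\sigma+c_2\sigma^2)<1-c_2$. By compactness of $[\theta_1,\theta_0]$, the first part of (ii) holds for all small $\chi$ and all $(w,\nu)$ near $(w_*,0)$.

Fix a rational $w>w_*$ sufficiently close to $w_*$. For $\nu=0$ we have $\Psi_\pm(0,R+1)>1-c_2$. Hence we can fix a small $\chi$ with $\Psi_\pm(0,R+1-\chi)>1-c_2$. For $\nu=0$, the function $S_+=S_-$ is also decreasing in $\theta$.

Therefore a small rational $\nu>0$ gives the second part of (ii) at $\theta=0$, the second part of (iii) for $\theta\le\theta'$, and $S_+(0)>S_-(0)$. The remaining cases follow by continuity when $\theta_2$ is small. ∎

These inequalities are strict on compact sets, so they hold with uniform margins.

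In the rest of this section and in Section 4, the constants implied by $O(\cdot)$ and the positive constants denoted by $c$ depend only on the parameters. The number $\delta>0$ is rational and sufficiently small in terms of these constants. None of them depends on $m$, $\mu$ or the run, and the constants in estimates involving $\delta$ do not depend on $\delta$. We write $a\simeq b$ for $a=(1+O(\delta))b$.

Let $m\ge3$ and $\rho=1-4\delta^2$. Let $N=O(m)$ be the least integer with $\rho^N\le\eta^m\delta^6$. Put
$$Z=(-\infty,\rho^N]\cup\{\rho^{N-1},\dots,\rho\}\cup[1,\infty),\qquad h(s)=\big(\operatorname{dist}(s,Z),\ \operatorname{dist}(s,(1-\delta^2)Z)\big),$$
$$q_l=\delta(1+\delta)^l,\qquad b_l=\delta^4/q_l^2,\qquad L=1+(w+\nu)^2.$$
The vector $b=(b_0,\dots,b_N)$ satisfies $b_l\le b_0=\delta^2$, $\sum_l b_l\le\delta$ and $\|b\|\le\delta^{3/2}$.

The unknown is $x=(s,z,p,y)\in\mathbb R\times\mathbb R\times\mathbb R^2\times\mathbb R^{N+1}$, and the system has four blocks:
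$$\begin{aligned}
F_1&=s+w|z|+\nu z+\textstyle\sum_{l=0}^Nb_l|y_l|,\\
F_2&=Lz+\delta^{-13}(z-1+|z-1|),\\
F_3&=\delta^{-5}p-\delta^{-2}h(s),\\
F_4&=\tfrac65\,y.
\end{aligned}\tag{3.4}$$
The zigzag takes place across $z=0$, and each stage approaches one of the kinks $y_l=0$. The block $F_3$ causes long steps to be rejected. The distant kink in $F_2$ makes $\mu$ large, so that $\varepsilon_0$ is small.

**PROPOSITION 3.1.** *The map (3.4) belongs to $\mathcal P(3\delta^{-13})$, has the unique zero $0$, and satisfies all the conditions in Remark 1. Inequality (2.1) holds with $\mu=2\delta^{-13}$, and it holds only if $\mu\ge\delta^{-13}$.*

**PROOF.** Clearly $F(0)=0$, and $F$ has the form (2.2) and is $3\delta^{-13}$-Lipschitz. The quadratic form of any matrix in $\partial_CF(x)$, evaluated at a vector $(s,z,p,y)$, is at least
$$s^2+Lz^2+\delta^{-5}\|p\|^2+\tfrac65\|y\|^2-|s|\big((w+\nu)|z|+\sqrt2\,\delta^{-2}\|p\|+\|b\|\|y\|\big).$$
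The subtracted term is at most
$$s^2/2+(w+\nu)^2z^2+4\delta^{-4}\|p\|^2+2\|b\|^2\|y\|^2.$$
So the form is at least half the squared norm. Hence $F$ is strongly monotone, its level sets are bounded, and all matrices in $\partial_CF(x)$ are nonsingular. Lemma 2.1 applies to $f_x$, and piecewise linear maps are strongly semismooth.

Finally, $|f_2-F_2|\le\delta^{-13}\varepsilon$, with equality at $z=1$. The other blocks have smoothing error $O(\delta^{-2}\varepsilon)$. ∎

## 4. Lower bound

We first compute the trial steps in a thin region around the positive $s$-axis. We then show that a stage stays in this region and that its accepted radii settle at the order of $\varepsilon$. Finally we estimate the next smoothing parameter.

Fix any $\mu$ satisfying (2.1). By Step 0, (3.2) and Proposition 3.1,
$$\varepsilon_k\le\delta^{13}\beta_k^2/\beta_0\qquad\text{for all }k.\tag{4.1}$$

Let $\mathcal T$ be the set of pairs $(x,\varepsilon)$ with
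$$\eta^m\delta^5/4\le s\le2\delta^5,\qquad \varepsilon/\theta_0\le|z|\le\delta^{11}s,\qquad\|F_3(x)\|\le\delta^6s,\qquad\|y\|\le\delta s.$$
On $\mathcal T$ we have $\delta^{-13}\varepsilon\le2\delta^3$. It follows that $L':=\partial f_2/\partial z$ lies in $[L,L+1]$ for all $|z|\le1/2$, and that on $\mathcal T$
$$\|F\|\simeq\|f\|\simeq f_1\simeq s,\qquad f_2=O(\delta^{11}s),\qquad\|f-F\|=O(\delta^9s).\tag{4.2}$$
In particular, on $\mathcal T$ the test (3.1) is equivalent to $\|F\|\le\eta\beta_k$.

Let $h_\varepsilon$ be the smoothing of $h$. For $(x,\varepsilon)\in\mathcal T$ and every real $s'$,
$$\|h_\varepsilon(s')\|=O(\delta^2|s'|+\varepsilon),\qquad\|h_\varepsilon'(s')\|\le\sqrt2,\qquad\|h_\varepsilon'(s)\|\ge\tfrac12.\tag{4.3}$$
The first two bounds hold because each component of $h$ is $1$-Lipschitz and is at most $3\delta^2|s'|$ at $s'$.

For the third, note that the kinks of the first component have the form $\rho^i$ or $(1-2\delta^2)\rho^i$. Those of the second are $1-\delta^2$ times these. Thus the interval with centre $s$ and radius $\delta^2s/5$ cannot contain kinks of both. This interval lies in $(\rho^N,1/2)$, so one component has constant slope $\pm1$ on it. By (2.3), the smoothing density centred at $s$ gives mass $O(\delta^9)$ to its complement. This proves (4.3).

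Now let $(x,\varepsilon)\in\mathcal T$ and $J=f_x(x,\varepsilon)$. Let $d$ be the trial step for a radius $\Delta$, let $r$ be its ratio, and put $\bar f=f+Jd$. By the optimality conditions, either
$$d=-tJ^T\bar f\quad\text{and}\quad\|d\|=\Delta\tag{4.4}$$
for some $t\in(0,\infty)$, or $d$ is the Newton step. The Newton step is the limit of the solutions of the first equation in (4.4) as $t\to\infty$, and we assign it $t=\infty$.

We call $d$ *short* if $t\le\delta$, and *long* otherwise. Put $\theta=\varepsilon/|z|$, and let $G$, $S$ and $\Psi$ carry the sign of $z$ as their subscript.

**PROPOSITION 4.1.** (i) *Every trial step has length $O(s)$. A long step has length at least $c\delta s$ and is rejected.*

(ii) *For a short step, put $\omega=t\bar f_1$. Then*
$$\omega\simeq ts,\qquad d_s\simeq-\omega,\qquad\Delta\simeq\omega\sqrt{1+G^2},\qquad d_z=-\lambda z\ \text{ with }\ \lambda\simeq S\Delta/|z|,$$
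*and $r\le1-\Psi(\theta,\lambda)+O(\delta)$. If $\lambda\le R+2$, then $r=1-\Psi(\theta,\lambda)+O(\delta)$.*

**PROOF.** For any finite $t$, put
$$\omega=t\bar f_1,\qquad g=w\phi_\varepsilon'(z)+\nu=G\operatorname{sgn}z,\qquad\tilde b_l=b_l\phi_\varepsilon'(y_l),\qquad u=\frac t{t+\delta^{10}}.$$
Writing out the first equation of (4.4) gives
$$\begin{aligned}
d_s&=-\omega-\delta^3h_\varepsilon'(s)^Td_p,&\quad d_z&=-\frac{g\omega+tL'f_2}{1+tL'^2},\\
d_p&=-u\big(\delta^5f_3-\delta^3h_\varepsilon'(s)d_s\big),&\quad y+d_y&=\frac{y-\omega\tilde b}{1+\frac{36}{25}t}.
\end{aligned}\tag{4.5}$$
Let $\bar t=\min\{t,1\}$ and $W=|\omega|+\bar ts$. Since $u\le\delta^{-10}\bar t$ and $f_3=O(\delta^6s)$, we obtain
$$d_s=-\omega+O(\delta W),\qquad d_z=-\frac{g\omega}{1+tL'^2}+O(\delta W),\qquad\|d_p\|+\|d_y\|=O(\delta W).$$
Substituting in $\omega/t=f_1+d_s+gd_z+\tilde b^Td_y$ yields
$$\omega\Big(\frac1t+1+\frac{g^2}{1+tL'^2}\Big)=s+O(\delta s+\delta|\omega|).$$
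Hence $c\bar ts\le\omega=O(\bar ts)$, and so $W=O(\omega)$. This proves the bounds on the length in (i), which pass to the limit $t=\infty$. It also proves the displayed relations in (ii).

Put $e=f(x+d,\varepsilon)-\bar f$. A long step has $c\delta s\le|d_s|=O(s)$. By (4.3),
$$\|e_3\|\ge\delta^{-2}\big(|d_s|/2-O(\delta^2s)\big)\ge cs/\delta.$$
As $\|\bar f\|\le\|f\|\simeq s$, we get $\|f(x+d,\varepsilon)\|>\|f\|$, and the step is rejected.

For a short step, (4.4) gives
$$1-r=\frac{2\bar f^Te+\|e\|^2}{2\|d\|^2/t+\|Jd\|^2}.$$
We have $\bar f_3=-\delta^5d_p/t=O(\delta^6s)$. Thus $(Jd)_3=\bar f_3-f_3$ is $O(\delta^6s)$, and it is also $O(\delta^{-4}\omega)$ by the bounds on $d_s$ and $d_p$. The other blocks of $Jd$ are $O(\omega)$, and $\omega=O(\delta s)$. Therefore $\|Jd\|^2=O(\delta\omega s)$, and the denominator is $\simeq2(1+G^2)\omega s$.

For the numerator, we have $\bar f_1\simeq s$, $\bar f_2=O(\delta s)$, $|d_z|\simeq G\omega$ and
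$$e_1=w|d_z|B(\theta,\lambda)+O(\delta\omega),\qquad e_2=O(\omega),\qquad e_3=O(\delta^{-2}\omega),\qquad e_4=0.$$
So the numerator equals $2wGB\,\omega s+O(\delta\omega s)+\|e_3\|^2$. Dropping the last term gives the upper bound on $r$. If $\lambda\le R+2$, then $\omega=O(\delta^{11}s)$, and the last term is $O(\delta\omega s)$ as well. ∎

We call $\lambda$ the *factor* of a short step.

**PROPOSITION 4.2.** *Suppose that the algorithm is at $(x,\varepsilon)\in\mathcal T$, with $\|F(x)\|>\eta\beta_k$ and with radius $\Delta_0$ or $\Delta_{\min}$. Then, before $\varepsilon$ changes, it accepts a short step of some radius $D$. This step directly follows a rejected short step of radius $RD$, and the next radius is $\Delta_{\min}$. The new point $x^+$ satisfies*
$$zz^+<0,\qquad D/C_0\le|z|,|z^+|\le D,\qquad\|F_3(x^+)\|\le\delta^6s^+,\qquad\|y^+\|\le\delta s^+.\tag{4.6}$$
*With $\tau=\omega/s$, there is a number $\pi$, independent of $l$, such that*
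$$\frac{y_l^+}{s^+}=\pi\Big(\frac{y_l}s-\tau b_l\phi_\varepsilon'(y_l)\Big),\qquad\Big(\frac{s^+}s\Big)^{9/20}\le\pi\le1-\frac\tau3.\tag{4.7}$$

**PROOF.** By (4.2), a rejection does not end the stage. Since $s\le2\delta^5$, the first trial step is the Newton step, and it is rejected.

By Proposition 4.1 and Lemma 3.1(i), a short step is accepted if $\lambda\le R+\frac12$ and rejected if $\lambda\ge R+2$. So a short step is eventually accepted, and $D=O(|z|)$. It follows that the preceding step, of radius $RD$, was also short, and that the next radius is $\Delta_{\min}$.

The factor of that rejected step exceeded $R+\frac12$. Hence the accepted factor satisfies
$$1+\frac1{3R}\le\lambda\le R+2.$$
We also have $|z^+|=(\lambda-1)|z|$ and $S_*D/2\le\lambda|z|\le D$. The assertions about $z$ and $z^+$ follow.

The accepted step has $t=O(\delta^{11})$, so $u\simeq t\delta^{-10}$. By (4.2) and (4.5),
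$$F_3(x^+)=F_3(x)-uf_3+O(\delta^{-2}\omega)=(1-u)F_3(x)+O(u\delta^8s).$$
Since $s^+=(1-O(u\delta^{10}))s$, the bound on $F_3$ is preserved.

By (4.5), the identity in (4.7) holds with
$$\pi=\frac s{s^+(1+\frac{36}{25}t)}=1-\Big(\frac{11}{25}+O(\delta)\Big)\tau.$$
The bounds on $\pi$ follow from $\frac13<\frac{11}{25}<\frac9{20}$ and $1-s^+/s\simeq\tau$. Finally,
$$\|y^+\|/s^+\le(1-\tau/3)(\delta+\tau\|b\|)\le\delta.\qquad∎$$

Call a stage with values $\beta$ and $\varepsilon$ *regular* if it starts with radius $\Delta_0$ or $\Delta_{\min}$ at a point with
$$(x,\varepsilon)\in\mathcal T,\qquad\varepsilon/\theta_1\le|z|\le\delta^{12}s,\qquad\beta\ge\eta^{m-1}\delta^5/2.$$
Put $\xi=(1-\eta)/8$.

**PROPOSITION 4.3.** *A regular stage is finite and ends with an accepted step. All its points, including the point at which it ends, lie in $\mathcal T$ when paired with its $\varepsilon$. Its accepted radii are $O(|z_{\rm in}|)$, where $z_{\rm in}$ is the initial value of $z$.*

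*Moreover, the stage has a final part, its* tail, *in which all accepted radii are $O(\varepsilon)$. The tail starts at a point with $s=s_*\simeq\beta$, and $\sum\omega\ge4\xi s_*$, the sum being over its accepted steps.*

**PROOF.** Consider two consecutive accepted steps of the stage, taken from points $x$ and $x^+$ of $\mathcal T$, with radii $D$ and $D^+$. Let $\lambda$ be the factor of the first. By (4.6),
$$D/C_0\le D^+\le C_0D.\tag{4.8}$$
By Proposition 4.1, a short step of radius $\Delta$ from $x^+$ has factor
$$\lambda'\simeq\frac\Delta D\cdot\frac{S'}S\cdot\frac\lambda{\lambda-1},\tag{4.9}$$
where $S'$ is the value of $S$ at $x^+$.

Suppose that the step from $x$ is not the first accepted step of the stage. Then both searches for an acceptable radius begin at $\Delta_{\min}$, so they run through the same sequence $\Delta_{\min}R^{-i}$. With $C_1=C_0/\theta_2$, we claim:

(a) if $C_0\varepsilon/\theta_0\le D\le\varepsilon/\theta_1$, then $D^+\ge D$;

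(b) if $D\ge C_1\varepsilon$, then $D^+\le D$.

In case (a), (4.6) shows that $\theta\in[\theta_1,\theta_0]$ at both points. The radius $RD$ was rejected at $x$, so Lemma 3.1(ii) gives
$$\lambda\ge(1-O(\delta))\frac{R+1+\chi}R.$$
Take $\Delta=D$ in (4.9); this step is short because $D\le C_0|z^+|$. If $\lambda\ge2$, then $\lambda'<R+1+\chi$ by the first part of Lemma 3.1(iii). If $\lambda<2$, then $|z^+|<|z|$, and the second part gives
$$\lambda'\le(1+O(\delta))\Big(1+\frac\chi{2R}\Big)\frac{R+1+\chi}{1+\chi}<R+1+\chi.$$
In both cases the radius $D$ would be accepted at $x^+$. This proves (a).

In case (b), $\theta\le\theta_2$ at both points, so $\lambda<R+1-\chi$. A short step from $x^+$ with $\Delta\ge RD$ has
$$\lambda'\ge(1-O(\delta))\,\frac R{1+\chi/(2R)}\cdot\frac{R+1-\chi}{R-\chi}>R+1-\chi,$$
and is therefore rejected. Long steps are also rejected. This proves (b).

The first accepted radius lies between $\varepsilon/\theta_1$ and $C_0|z_{\rm in}|$. By (4.8), (a), (b) and the identity $\theta_1=\theta_0/C_0^2$, every accepted radius satisfies
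$$C_0\varepsilon/\theta_0\le D=O(|z_{\rm in}|)=O(\delta^{12}\beta)$$
as long as the steps start in $\mathcal T$. Each such step starts at a point with $\|F\|>\eta\beta$, so it ends with $s^+\ge\eta\beta/2$. Together with (4.6), these bounds put the new point in $\mathcal T$. By induction, the whole stage lies in $\mathcal T$. Each accepted step decreases $s$ by at least $c\varepsilon$, so the stage is finite.

Let the tail begin with the earliest accepted step, other than the first one, that has $D<C_1\varepsilon$. From then on $D\le C_0C_1\varepsilon$, by (4.8) and (b).

Between the first accepted step and the tail, the accepted radii are nonincreasing. The sign of $z$ alternates. Hence, by Lemma 3.1(iv), two consecutive steps there with the same radius $D$ change $z$ by
$$\big(S_-(\theta')-S_+(\theta)+O(\delta)\big)D\le-cD,$$
for some $\theta,\theta'\le\theta_2$. Since $|z|\le D$ throughout these steps, each radius occurs only $O(1)$ times. The steps before the tail therefore have total length $O(\delta^{12}\beta)$.

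The stage begins with $s\simeq\beta$ and ends with $s\le(1+O(\delta))\eta\beta$. So the tail exists and $s_*\simeq\beta$. As $d_s\simeq-\omega$, the sum of $\omega$ over the tail is at least $(1-\eta)s_*/2$. ∎

We now specify the starting points. Put $\zeta=\alpha/((1+\alpha)\mu\theta_1)$, and let $U$ be the nonempty bounded open set defined by
$$\delta^5<s<2\delta^5,\qquad\zeta<z/s<2\zeta,\qquad\|F_3(x)\|<\delta^6s,$$
$$0<y_0<\delta^7,\qquad q_l<\frac{y_l}{b_ls}<q_{l+1}\quad(1\le l\le N).$$
For $x^0\in U$ we have $\|y\|=O(\delta^2s)$, $z\le\delta^{12}s$ and $\beta_0\simeq s$. Also $\varepsilon_0/\theta_1=\zeta\beta_0/2$. Hence stage $0$ is regular, and in that stage $z_{\rm in}=O(\varepsilon_0)$.

The next proposition contains the feedback loop.

**PROPOSITION 4.4.** *If $x^0\in U$ and stages $0,\dots,j$ are regular, then*
$$\hat\varepsilon_{j+1}\le\exp(-2\hat\beta_j^2/\hat\varepsilon_j).$$

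**PROOF.** Number the accepted steps of the run by $i=0,1,\dots$. Let $s_i$ be the value of $s$ before step $i$, and let $\tau_i,\pi_i$ be as in (4.7). Let $I$ be the first step in the tail of stage $j$, so that $s_I=s_*$. Put
$$\Pi_i=\pi_0\cdots\pi_{i-1},\qquad\Sigma=\Pi_I\sum_{i<I}\frac{\tau_i}{\Pi_i}.$$
By (4.7), we have $\Pi_i^2\ge(s_i/s_0)^{9/10}$ and $1/\Pi_{i+1}-1/\Pi_i\ge\tau_i/(3\Pi_i)$. The second inequality gives $\Sigma\le3$.

For $l\ge1$, let $Q_l(i)$ be the value of $y_l/(b_ls)$ before step $i$, and let $\varphi_l(i)$ be the value of $\phi_\varepsilon'(y_l)$ used in that step. Then (4.7) yields
$$\frac{Q_l(i)}{\Pi_i}=Q_l(0)-\sum_{i'<i}\frac{\tau_{i'}\varphi_l(i')}{\Pi_{i'}}.\tag{4.10}$$

We first select a coordinate that is positive, and about to approach zero, when the tail begins. We have $Q_1(0)<\xi$. By the choice of $N$,
$$\Pi_IQ_N(0)\ge\eta^mq_N/8>4.$$
Consecutive numbers $Q_l(0)$ have quotient at most $(1+\delta)^2$. So there is an index $l$ with
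$$\Sigma+\xi\le\Pi_IQ_l(0)\le\Sigma+2\xi.\tag{4.11}$$
For this index $q_l\le4/\Pi_I$, and hence
$$b_l\ge\frac{\delta^4\Pi_I^2}{16}\ge\frac{s_*}{32\delta}.\tag{4.12}$$

Since $\varphi_l\le1$, (4.10) and (4.11) give $Q_l(i)\ge\xi\Pi_i/\Pi_I>0$ for $i\le I$. By (4.1), the smoothing parameter at step $i$ is $O(\delta^{13}s_i^2/s_0)$. Thus (2.3) gives
$$1-\varphi_l(i)=O\Big(\frac{\delta^{13}s_i\Pi_I}{s_0b_l\Pi_i}\Big).$$
Using (4.10), (4.11) and (4.12), we obtain
$$Q_l(I)\le2\xi+\sum_{i<I}\frac{\Pi_I}{\Pi_i}\tau_i\big(1-\varphi_l(i)\big)\le2\xi+O(\delta^9)\sum_{i<I}\tau_i\Big(\frac{s_i}{s_0}\Big)^{1/10}.$$
The last sum is at most $20$, because $s_i^{1/10}-s_{i+1}^{1/10}\ge\tau_is_i^{1/10}/20$. Therefore
$$0<y_l\le3\xi b_ls_*\qquad\text{at the start of the tail.}$$

Next we follow this coordinate through the tail, where $\varepsilon=\hat\varepsilon_j$ and $\omega=O(\varepsilon)$. There $\omega b_l\le\varepsilon/2$, so (2.3) and (4.5) give
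$$0<y_l^+\le y_l-\omega b_l\frac{y_l}{y_l+\varepsilon}.\tag{4.13}$$
The function $y_l+\varepsilon\log y_l$ is concave with derivative $(y_l+\varepsilon)/y_l$. By (4.13), it decreases by at least $\omega b_l$ in each accepted step. Its initial value is at most $3\xi b_ls_*$, and $\sum\omega\ge4\xi s_*$. At the end of the stage we therefore have
$$0<y_l\le\exp(-\xi b_ls_*/\hat\varepsilon_j)\le\exp(-2\hat\beta_j^2/\hat\varepsilon_j),$$
where the last inequality uses (4.12) and $s_*\simeq\hat\beta_j$.

At that point, every matrix in $\partial_CF$ has the entry $b_l$ in the first row and the column of $y_l$. If $\hat\varepsilon_{j+1}\ge y_l$, the same entry of $f_x(\cdot,\hat\varepsilon_{j+1})$ is at most $b_l/\sqrt2$. By (4.12), the left side of (3.3) then exceeds $b_l/4>\gamma\hat\beta_{j+1}$. So (3.3) forces $\hat\varepsilon_{j+1}<y_l$. ∎

We can now prove the main result.

**THEOREM 4.1.** *For every choice of the parameters of Algorithm 3.1 there is a constant $\kappa$ with the following property. For each $m\ge3$ there is a map $F\in\mathcal P(\kappa)$ with $O(m)$ unknowns, $O(m)$ absolute values and rational coefficients of $O(m)$ bits, which together with its square root smoothing satisfies the conditions in Remark 1. For every $\mu$ satisfying (2.1), there is a nonempty bounded open set $U$, on which $1/\kappa\le\|F\|\le1$, such that every run from every $x^0\in U$ has*
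$$T_m\ge\exp_m(1).$$

**PROOF.** Take the map (3.4), $\kappa=3\delta^{-13}$ and the set $U$ above. Put $E_j=\hat\beta_j^2/\hat\varepsilon_j$. We show by induction that, for $0\le j\le m-2$, stage $j$ is regular and
$$\eta^{j+1}\beta_0\le\hat\beta_j\le\eta^j\beta_0,\qquad E_j\ge2^j\delta^{-8}.\tag{4.14}$$
This holds for $j=0$, since $E_0=2M_0\mu/\alpha\ge\delta^{-8}$.

Suppose that it holds up to $j$. The last step of stage $j$ has length $O(\hat\varepsilon_j)$, and $F$ is $O(\delta^{-5})$-Lipschitz on $\{z\le1\}$. By (4.1),
$$\big(1-O(\delta^8\eta^j)\big)\eta\hat\beta_j\le\hat\beta_{j+1}\le\eta\hat\beta_j.$$
The same estimate holds for the earlier stages. The product of all the factors $1-O(\delta^8\eta^j)$ is at least $\eta$, so the first part of (4.14) holds for $j+1$.

It follows that $2\log(1/\hat\beta_{j+1})\le2^j\delta^{-8}\le E_j$. Proposition 4.4 now gives
$$E_{j+1}\ge\hat\beta_{j+1}^2e^{2E_j}\ge e^{E_j}.\tag{4.15}$$
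This proves the second part of (4.14). It also shows that $\hat\varepsilon_{j+1}/\hat\varepsilon_j\le E_je^{-E_j}\le\delta$.

At the end of stage $j$ we have
$$\hat\varepsilon_j/\theta_0\le|z|=O(\hat\varepsilon_j)=O(\delta^{13}s),$$
and the radius is $\Delta_{\min}$. Hence stage $j+1$ is regular if $j+1\le m-2$. This completes the induction.

Every iterate $x^k$ with $k<k_{m-1}$ has residual greater than $\eta\hat\beta_{m-2}\ge\eta^m\beta_0$. By Proposition 4.3, a regular stage $j$ has at least $c\hat\beta_j/\hat\varepsilon_j$ accepted steps. This number is at least $E_j$, because $\hat\beta_j\le3\delta^5$. By (4.15),
$$T_m\ge E_{m-2}\ge\exp_{m-2}(\delta^{-8})\ge\exp_m(1).\qquad∎$$

The coordinate $y_0$ has not been used so far. It shows that there is no bound uniform in the starting point, even for a single system.

**COROLLARY 4.1.** *Fix $m\ge3$, and take the system and the set $U$ constructed above. Every run from $x^0\in U$ has*
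$$T_m\ge\exp_{m-3}(\delta^{11}/y_0^0),$$
*where $y_0^0$ is the initial value of $y_0$. Thus $T_m$ is unbounded on $U$. If $x^0$ is uniformly distributed in $U$, then $T_m$ has infinite mean under every measurable rule for choosing the smoothing parameters.*

**PROOF.** In stage $0$ all accepted radii are $O(\varepsilon_0)$. So (4.13) applies to $y_0$ throughout that stage, which therefore ends with $0<y_0\le y_0^0$. Since $b_0/4=\delta^2/4>\gamma\hat\beta_1$, the last paragraph of the proof of Proposition 4.4 gives $\hat\varepsilon_1<y_0^0$. Hence $E_1\ge\delta^{11}/y_0^0$, and (4.15) gives the bound.

Under the uniform distribution on $U$, the coordinate $y_0^0$ is uniform on $(0,\delta^7)$. Its reciprocal has infinite mean. ∎

## 5. Upper bounds

Algorithm 3.1 permits arbitrarily small smoothing parameters, so an upper bound must refer to a rule for choosing them. We use the *dyadic rule*: take the largest integer power of $1/2$ that meets the requirements of Step 3.

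In this section, $F\in\mathcal P(\kappa)$, $\mu\ge1$ and $\beta_0\le1$. Thus $\varepsilon_k\le\beta_k\le1$. Constants denoted by $c$ and $C$ depend only on $\kappa$ and the parameters.

**PROPOSITION 5.1.** *Stages $0,\dots,j$ contain at most $C\hat\varepsilon_j^{-2}$ iterations in total, and the residual $\eta^m\beta_0$ is reached within $m+C$ stages. Both statements remain true if (3.3) is deleted.*

**PROOF.** By (3.1) and (3.2), throughout stage $j$ we have
$$(1-\alpha)\eta\hat\beta_j\le\|f^k\|\le2\hat\beta_j.$$
Comparison with a scaled Newton step shows that the denominator of $r_k$ is at least
$$\|f^k\|\min\{\|f^k\|,\Delta_k/\kappa\}.$$
By Lemma 2.1(i), the linearisation error of $f$ is at most $\kappa\Delta_k^2/(2\varepsilon_k)$. Hence the step is accepted whenever $\Delta_k\le c\varepsilon_k$. By induction, $\Delta_k\ge c\varepsilon_k$ for all $k$, with a smaller $c$.

Each accepted step of stage $j$ therefore decreases $\|f\|^2$ by at least $c\hat\beta_j\hat\varepsilon_j$, so the stage has at most $C/\hat\varepsilon_j$ accepted steps. The smoothing parameter at least halves between stages. Thus the same bound, with a larger $C$, covers stages $0,\dots,j$ together.

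In these stages, an accepted step raises $\log\Delta_k$ by at most $C\log(2/\hat\varepsilon_j)$, while a rejected step lowers it by $\log R$. Together with $\Delta_k\ge c\hat\varepsilon_j$, this proves the first assertion.

For the second, (2.1), (3.1) and (3.2) give
$$\hat\beta_{j+1}\le\max\{\eta,\ \hat\beta_j/(2M_0)\}\,\hat\beta_j.$$
The maximum is at most $\max\{\eta,1/2\}$, so it equals $\eta$ after at most $C$ stages. ∎

**THEOREM 5.1.** *Let $F\in\mathcal P(\kappa)$, $\mu\ge1$ and $\beta_0\le1$. Use the square root smoothing and the dyadic rule, and let $m\ge1$.*

(i) *Suppose that the parameters, the coefficients in (2.2), $\mu$ and $x^0$ are rational, with total bit length $\mathcal L$. Then $T_m\le\exp_{2m+C}(\mathcal L)$.*

(ii) *If (3.3) is deleted from the algorithm, then $T_m\le C^m(\mu/\beta_0)^2$, for arbitrary real data.*

**PROOF.** (i) Put $X_j=\max\{C,\mathcal L,1/\hat\varepsilon_j\}$ with $C$ large, so that $k_{j+1}\le X_j^3$. The number $\varepsilon_0^2$ is a positive rational of bit length $\mathcal L^{O(1)}$. The numbers $\Delta_k$ and $\varepsilon_k^2$ with $k<k_{j+1}$ are rationals of bit length $X_j^{O(1)}$.

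Regard these numbers, and the list of accepted iterations, as given. Introduce unknowns for the iterates, for the steps, and for the values of $\phi_\varepsilon$ and $\phi_\varepsilon'$ that occur. Those values are determined by
$$\phi_\varepsilon(t)^2=t^2+\varepsilon^2,\qquad\phi_\varepsilon(t)\ge0,\qquad\phi_\varepsilon(t)\phi_\varepsilon'(t)=t.$$
Each step is uniquely determined by the existence of a multiplier $\varrho\ge0$ with
$$(J_k^TJ_k+\varrho I)d_k=-J_k^Tf^k,\qquad\|d_k\|^2\le\Delta_k^2,\qquad\varrho(\Delta_k^2-\|d_k\|^2)=0.$$
We obtain a solvable polynomial system of size $X_j^{O(1)}$ that determines $x=x^{k_{j+1}}$ uniquely.

Let $P(x)$ be either $\|F(x)\|^2$ or one of the nonzero numbers $x_{i(l)}-a_l$. Once the signs in (2.2) are fixed, $P$ is a polynomial. Append an unknown $v$ and the equation $vP(x)=1$. Lemma 2.2 then bounds both $1/\hat\beta_{j+1}$ and $1/\operatorname{gap}(x)$ by $\exp_2(X_j^{O(1)})$.

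By Lemma 2.1(ii) and the dyadic rule, there is a constant $C'\ge2$ with
$$X_{j+1}\le\exp_2(X_j^{C'}).$$
For $Y_j=X_j^{2C'}$ this gives $Y_{j+1}\le\exp_2(Y_j)$. Also $Y_0\le\exp_C(\mathcal L)$. Proposition 5.1 now proves (i).

(ii) Without (3.3), induction gives
$$\hat\varepsilon_j\ge4^{-j}\alpha\hat\beta_j^2/(2M_0\mu).$$
Apply Proposition 5.1 to the last stage with $\hat\beta_j>\eta^m\beta_0$, for which $j\le m+C$. ∎

For rational parameters and $\mu=2\delta^{-13}$, the set $U$ contains rational points that give $\mathcal L=m^{O(1)}$. For these inputs and the dyadic rule, Theorems 4.1 and 5.1 show that $T_m$ lies between towers of heights $m$ and $(2+o(1))m$. On the same inputs, deleting (3.3) reduces the count to at most $C^m$.

## 6. Conclusion

The convergence theorems of [14] cannot be supplemented by an elementary iteration bound in terms of the input length, the condition number and the tolerance. This is so even for strongly monotone piecewise linear systems with the standard smoothing. The responsible step is the Jacobian consistency test, which is imposed in every stage although it is needed only for the local rate.

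The results concern exact arithmetic; in floating point, the smoothing parameters of our example would underflow almost at once. The constant $\kappa$ is large and depends on the parameters, and we have not tried to reduce it. We have not proved a corresponding bound for the minimum or Fischer–Burmeister reformulations of complementarity problems. Nor do we know whether the line search methods of [5, 11], which use tests of the same kind, admit a similar feedback loop.
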